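# A short proof of the perturbed equilibrium principle of Finet and Quarta

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Deville-Godefroy-Zizler perturbed equilibrium principle of Finet and Quarta. It concerns vector-valued bifunctions on a Banach space that are diagonal null, lower transitive, coordinate free lower semi-continuous and bounded below in the second variable. Such a bifunction acquires an equilibrium point after an arbitrarily small perturbation built from a given bump function. One non-decreasing sequence of functions replaces the error estimates of the original argument. The perturbations that produce an equilibrium point are dense when all elements of the perturbation space are lower transitive. This condition is missing from the original statement, and we show that it cannot be omitted.

*Keywords and phrases:* vector equilibrium problems, variational principles, bump functions, lower semi-continuity.

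*Mathematics Subject Classification:* 49J, 90C.

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, with $Y$ ordered by a closed convex pointed cone $K$. The vector equilibrium problem for $f:X\times X\to Y$ reads:

$$\text{(VEP)}\qquad \text{find } \overline x\in X \text{ with } f(\overline x,y)\notin -K\setminus\{0\} \text{ for every } y\in X.$$

Its solutions are the *equilibrium points* of $f$. For the scalar problem and its examples see [3], and for an approach through Ekeland's principle see [2].

Without compactness, (VEP) may have no solution, and one looks for a small $g$ such that $f+g$ has one. For scalar minimization this is done by the principles of Borwein and Preiss [4] and of Deville, Godefroy and Zizler [5]. Finet, Quarta and Troestler [7] extended the latter to vector-valued functions. Finet and Quarta [6, Theorem 14] then extended it to bifunctions, under a weak semi-continuity assumption and with no condition on the interior of $K$. Their theorem is the subject of this note.

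As in [6, 7], we add a series of shrinking bumps centered at approximate equilibrium points $x_n$. In [6], each step holds only up to an error vector in $Y$, and most of the proof is spent carrying these errors to the limit. We use exact order inequalities instead. If $f_n$ is the bifunction obtained after $n$ steps, then for suitable constants $c_n$, fixed in advance, the functions

$$\varphi_n=f_n(x_n,\cdot)-c_ne$$

form a non-decreasing sequence. Here $e\in K\setminus\{0\}$ is the direction of the bumps. This monotonicity gives the convergence of $(x_n)$, allows semi-continuity to be applied, and shows that the limit is an equilibrium point.

Monotone constructions are classical for the Borwein-Preiss principle: see [4], Li and Shi [11], and Kruger, Plubtieng and Seangwattana [9], as well as the vector versions [1, 10]. Those results concern functions of one variable, perturbed by non-negative terms that vanish at their centers. A bump need not attain its maximum, so it does not directly provide such terms. The shift $-c_ne$ is what makes monotonicity available here.

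One point of the statement needs correcting. Theorem 14 of [6] asserts that the suitable perturbations are dense in the whole perturbation space $Z$, whereas its proof shows that they can be taken arbitrarily small. For general $Z$, density is false (Example 7). We prove the existence of arbitrarily small perturbations under exactly the assumptions of [6]. We also prove density whenever the elements of $Z$ are lower transitive, which holds for every space exhibited in [6]. For $Y=\mathbb R$, this condition is necessary and sufficient for density to hold for all the bifunctions considered (Proposition 8).

Section 2 fixes the definitions and Section 3 contains the only lemma. The principle is proved in Section 4.1. Sections 4.2 and 4.3 are complements and are not used in its proof.

## 2 Preliminaries and notation

We keep $X$, $Y$ and $K$ as above, and $u\le v$ means $v-u\in K$. As $K$ is closed, inequalities pass to norm limits. Put

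$$p(v):=\operatorname{dist}(v,-K).$$

The function $p$ is sublinear and $1$-Lipschitz, and it vanishes exactly on $-K$. We have $p(v_n)\to0$ if and only if $v_n\le w_n$ for some sequence $w_n\to0$.

**Definition 1.** *A bifunction $f:X\times X\to Y$ is*

- ***diagonal null*** *if $f(x,x)=0$ for all $x$;*
- ***lower transitive*** *if $f(x,z)\le f(x,y)+f(y,z)$ for all $x,y,z$;*
- ***coordinate free lower semi-continuous*** *(cf-lsc) if, whenever $x_n\to\overline x$,*
$$\sup_{m>n}p\big(f(x_n,x_m)\big)\to0\quad\Longrightarrow\quad p\big(f(x_n,\overline x)\big)\to0.$$

*We call $f$* ***admissible*** *if it has these three properties and, for each $x$, the function $f(x,\cdot)$ is bounded below by some element of $Y$.*

The third property is Definition 1 of [6], written with distances instead of balls. The next definition collects the assumptions of [6, Theorem 14] on the perturbations.

**Definition 2.** *A* ***perturbation space*** *is a Banach space $(Z,\|\cdot\|_Z)$ of continuous bifunctions $X\times X\to Y$, each bounded in norm and bounded below, with the following properties.*

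*(i) $\|g\|_\infty\le\|g\|_Z$ for $g\in Z$.*

*(ii) For $g\in Z$ and $z\in X$, the translate $(x,y)\mapsto g(x-z,y-z)$ lies in $Z$ and has the same norm as $g$.*

*(iii) For $g\in Z$ and $\alpha\in\mathbb R$, the dilate $(x,y)\mapsto g(\alpha x,\alpha y)$ lies in $Z$.*

*(iv) $Z$ contains $(x,y)\mapsto(b(y)-b(x))e$ for some $e\in K\setminus\{0\}$ and some bounded continuous $b:X\to\mathbb R$ with bounded support and $b(0)>0$.*

We write $E(f)$ for the set of those $g\in Z$ for which $f+g$ has an equilibrium point.

## 3 Approximate equilibrium points

We need only a weak form of [6, Proposition 13], with no error vectors. It rests on the same Archimedean argument.

**Lemma 3.** *Let $F:X\times X\to Y$ be diagonal null and lower transitive. Let $x\in X$ be such that $F(x,\cdot)$ is bounded below, and let $v\in K\setminus\{0\}$. Then there is $z\in X$ with*

$$F(x,z)\le0\qquad\text{and}\qquad F(z,y)+v\not\le0\quad\text{for all }y\in X.$$

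PROOF. Consider the integers $k\ge0$ such that $F(x,z)\le-kv$ for some $z$. Zero is one of them. They are bounded: otherwise a lower bound $a$ of $F(x,\cdot)$ would satisfy $v\le-a/k$ for arbitrarily large $k$, giving $v\le0$ and so $v=0$. Take the largest $k$ and a corresponding $z$. Then $F(x,z)\le0$, and $F(z,y)+v\le0$ is impossible, since it would give $F(x,y)\le-(k+1)v$. □

## 4 Perturbed equilibrium principles

### 4.1 The main result

**Theorem 4** (Deville-Godefroy-Zizler perturbed equilibrium principle). *Let $Z$ be a perturbation space and $f$ an admissible bifunction.*

*(a) For every $\varepsilon>0$ there are a diagonal null $g\in Z$ with $\|g\|_Z\le\varepsilon$ and a point $\overline x\in X$ such that*

$$(f+g)(\overline x,y)\notin-K\quad\text{for all }y\ne\overline x.$$

*In particular, $g\in E(f)$.*

*(b) The closure of $E(f)$ contains every $h\in Z$ for which $f+h$ is diagonal null and lower transitive. If all elements of $Z$ are lower transitive, then $E(f)$ is dense in $Z$.*

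PROOF. Normalize $b$ so that $b(0)=1$. Put $M:=\sup b\ge1$, and take $r>0$ with $b(x)=0$ for $\|x\|\ge r$. For $n\ge1$ and $z\in X$, the bifunction

$$b_{n,z}(x,y):=\big(b(n(y-z))-b(n(x-z))\big)e$$

lies in $Z$, and its norm $a_n$ does not depend on $z$. Fix positive numbers $c_0,c_1,\dots$ decreasing to $0$ so fast that

$$2Mc_n\le c_{n-1}\quad(n\ge1),\qquad\sum_{n\ge1}2c_na_n\le\varepsilon.\tag{1}$$

(i) *Construction.* Start with any $x_0\in X$ and $g_0:=0$, and write $f_n:=f+g_n$ throughout. For $n\ge1$, choose $x_n$ by Lemma 3 so that

$$f_{n-1}(x_{n-1},x_n)\le0,\qquad f_{n-1}(x_n,y)+c_ne\not\le0\quad\text{for all }y,\tag{2}$$

and put $g_n:=g_{n-1}-2c_nb_{n,x_n}$. The lemma applies at every step, because $g_n(x,y)=(u_n(y)-u_n(x))e$ for a bounded real function $u_n$. By (1), $(g_n)$ converges in $Z$, hence uniformly, to a diagonal null $g$ with $\|g\|_Z\le\varepsilon$.

(ii) *Monotonicity.* Put $\varphi_n(y):=f_n(x_n,y)-c_ne$. For $n\ge1$, the definition of $g_n$ gives

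$$\varphi_n(y)=f_{n-1}(x_n,y)+c_ne-2c_n\,b(n(y-x_n))\,e.$$

The last term vanishes when $\|y-x_n\|\ge r/n$. So the second part of (2) yields

$$\varphi_n(y)\le0\quad\Longrightarrow\quad\|y-x_n\|<r/n.\tag{3}$$

Lower transitivity and the first part of (2), followed by (1), yield

$$\varphi_{n-1}(y)\ \le\ f_{n-1}(x_n,y)-c_{n-1}e\ \le\ \varphi_n(y)-c_ne.\tag{4}$$

In particular, $(\varphi_n(y))_n$ is non-decreasing for every $y$.

(iii) *Passage to the limit.* For $m>n\ge1$ we have

$$\varphi_n(x_m)\le\varphi_m(x_m)=-c_me\le0.$$

By (3), $\|x_m-x_n\|<r/n$, so $(x_n)$ converges to some $\overline x$. The inequality $\varphi_n(x_m)\le0$ also reads

$$f(x_n,x_m)\le c_ne-g_n(x_n,x_m).$$

Its right-hand side tends to $-g(\overline x,\overline x)=0$ as $n,m\to\infty$, because $g_n\to g$ uniformly and $g$ is continuous. Since $f$ is cf-lsc, there is a sequence $w_m\to0$ with $f(x_m,\overline x)\le w_m$. Hence, for $y\in X$ and $m>n$,

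$$\varphi_n(y)\le\varphi_m(y)\le w_m+f(\overline x,y)+g_m(x_m,y).$$

Letting $m\to\infty$, we obtain

$$\varphi_n(y)\le(f+g)(\overline x,y)\quad\text{for all }n\ge1,\ y\in X.\tag{5}$$

If $(f+g)(\overline x,y)\le0$, then (5) and (3) give $\|y-x_n\|<r/n$ for all $n$, so $y=\overline x$. This proves (a).

(iv) *Density.* Let $h\in Z$ be such that $f+h$ is diagonal null and lower transitive. Then $h$ is continuous and diagonal null, so $h(x_n,x_m)$ and $h(x_n,\overline x)$ tend to $0$ along any sequence $x_n\to\overline x$. Adding $h$ to $f$ therefore changes neither side of the implication in Definition 1 (as observed in [6, Proposition 10]). As $h$ is bounded below, $f+h$ is admissible. Applying (a) to $f+h$ puts $h$ in the closure of $E(f)$.

Finally, suppose that all elements of $Z$ are lower transitive. For $h\in Z$, lower transitivity of $h$ and $-h$ gives $\pm h(x,x)\ge0$. So $h$ is diagonal null, and the preceding argument applies to it. □

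**Remark 5.** Let us compare this argument with the closest earlier ones.

- In [6], each $x_n$ comes with a radius $\rho_n$ and an error vector, and the next amplitude depends on $\rho_n$. The passage to the limit uses two telescoping expansions, each with three remainders to be bounded by a third of the relevant radius. Here the amplitudes are fixed beforehand, independently of $f$. Inequality (4) replaces the radii, the error vectors and both expansions.
- The proof of the vector Borwein-Preiss principle for functions of one variable in [10, Theorem 11] uses a scalarizing functional and closed sublevel sets. The argument above uses neither.

### 4.2 Localization and strong efficiency

The same construction gives the refinements stated in [6, Remark 15 (1) and (2)]. For the second one we enlarge the cone, a standard device in vector optimization (compare [8]).

**Corollary 6.** *Let $Z$ be a perturbation space and $\varepsilon>0$. There is $\varepsilon_1>0$ such that the following holds for every admissible $f$ and every $x_0\in X$.*

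*(a) If $f(x_0,y)+\varepsilon_1e\notin-K$ for all $y$, then in Theorem 4(a) one can require $\|\overline x-x_0\|\le\varepsilon$.*

*(b) In Theorem 4(a) one can always require that*

$$p\big((f+g)(\overline x,y_j)\big)\to0\quad\Longrightarrow\quad y_j\to\overline x.$$

*(c) If $\inf_yp(f(x_0,y)+\varepsilon_1e)>0$, both requirements can be met together.*

The assumption in (c) says that $x_0$ is an $\varepsilon_1$-approximate equilibrium point in the sense of [6, Definition 12].

PROOF. (a) Dilate $b$ so that $r=\varepsilon$, and put $\varepsilon_1:=c_1$. The choice $x_1:=x_0$ satisfies (2), and $\|\overline x-x_1\|\le r$.

(b) By the Hahn-Banach theorem, there is $\ell\in Y^*$ with $\ell\ge0$ on $K$ and $\ell(e)>0$. The function $q:=\ell+p$ is sublinear and Lipschitz, so

$$K':=\{v:q(-v)\le0\}$$

is a closed convex cone, and it contains $K$. It is pointed because $q(v)+q(-v)=p(v)+p(-v)>0$ for $v\ne0$. Since $q(-e)<0$, its interior contains $e$.

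The assumptions of Theorem 4 remain true for $K'$. Only cf-lsc needs checking. Let $z_n\to z$ satisfy the premise of cf-lsc for $K'$. After discarding finitely many terms, we have $q(f(z_n,z_m))\le\rho_n$ for $m>n$, where $\rho_n\to0$. The numbers $s_n:=\ell(f(z,z_n))$ are bounded below, and $s_m-s_n\le\ell(f(z_n,z_m))$ by lower transitivity. Thus

$$0\le p\big(f(z_n,z_m)\big)\le\rho_n+s_n-s_m\qquad(m>n).$$

This gives $\limsup_ms_m\le s_n+\rho_n$ for every $n$, so $(s_n)$ converges. The same inequality now gives the premise of cf-lsc for $K$. Hence $\operatorname{dist}(f(z_n,z),-K')\le p(f(z_n,z))\to0$, as required.

Run the proof of Theorem 4(a) with the order $\le'$ defined by $K'$. Its conclusion implies the one for $K$. Suppose that $(f+g)(\overline x,y_j)\le w_j$ with $w_j\to0$, and fix $n\ge1$. By (4), (5) and $e\in\operatorname{int}K'$,

$$\varphi_n(y_j)\le'\varphi_{n+1}(y_j)-c_{n+1}e\le'w_j-c_{n+1}e\le'0$$

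for large $j$. For these $j$, (3) gives $\|y_j-\overline x\|\le2r/n$. So $y_j\to\overline x$.

(c) The function $\ell(f(x_0,\cdot)+\varepsilon_1e)$ is bounded below. Replacing $\ell$ by a small positive multiple, we get $q(f(x_0,y)+\varepsilon_1e)>0$ for all $y$. The constants $c_n$ do not depend on the cone, so we may take $x_1:=x_0$ in the construction for $K'$. □

### 4.3 The density statement

The spaces used in [6] for the Ekeland and Borwein-Preiss equilibrium principles consist of bifunctions $(u(y)-u(x))e$. These are lower transitive, so Theorem 4(b) gives density in those spaces. Definition 2 alone does not imply density.

**Example 7.** Take $X=Y=\mathbb R$, $K=[0,\infty)$ and $f=0$. The bounded continuous functions on $\mathbb R^2$, with the supremum norm, form a perturbation space $Z$, and $f$ is admissible. If $\|g+1\|_\infty<1$, then $f+g$ is negative everywhere and has no equilibrium point. So $E(f)$ is not dense in $Z$.

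In the scalar case, the condition in Theorem 4(b) is exactly the one needed.

**Proposition 8.** *Let $Y=\mathbb R$ and $K=[0,\infty)$, and let $Z$ be a perturbation space. Then $E(f)$ is dense in $Z$ for every admissible $f$ if and only if all elements of $Z$ are lower transitive.*

PROOF. Sufficiency is Theorem 4(b). For necessity we use the familiar construction of a potential along a cycle. Take $h\in Z$ and distinct points $z_1,\dots,z_k$, with $k\ge1$. Put $z_{k+1}:=z_1$ and

$$s:=\frac1k\sum_{i=1}^kh(z_i,z_{i+1}).$$

Suppose that $s<0$. The numbers $s-h(z_i,z_{i+1})$ add up to zero, so we can choose real values $u(z_i)$ with

$$u(z_{i+1})-u(z_i)=s-h(z_i,z_{i+1})\qquad(1\le i\le k).$$

At all other points, give $u$ the value $\max_iu(z_i)+\|h\|_\infty-s$. Then $u$ is bounded and lower semi-continuous, so $f(x,y):=u(y)-u(x)$ is admissible.

For every $x$ there is $y$ with $(f+h)(x,y)\le s$: take $y=z_{i+1}$ if $x=z_i$, and $y=z_1$ otherwise. Hence no $g$ with $\|g-h\|_Z<|s|$ belongs to $E(f)$, contrary to density.

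Therefore $s\ge0$, and replacing $h$ by $-h$ gives $s=0$. The cases $k=1,2,3$ together show that $h(x,z)=h(x,y)+h(y,z)$ for all $x,y,z$. □
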